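# A Doubly Exponential Lower Bound for Approximating $k$-means of Flats

Claude

*Autonomous unpublished manuscript*

## Abstract

Incomplete observations are naturally represented by lines and, more generally, by affine subspaces (flats). The $k$-means of flats problem asks for $k$ centers in $\mathbb{R}^d$ minimizing the sum of squared distances from $n$ given flats to their nearest centers. If the flats are axis-parallel, or if the optimal cost is zero, the problem can be approximated in time $2^{\mathrm{poly}(k,d)}$ times a polynomial in the input length $|I|$. We show that arbitrary flats are far harder. Assume that cliques of every fixed size cannot all be detected within one polynomial time bound, as implied by the Exponential Time Hypothesis (ETH). Then no algorithm running in time $2^{2^{o(k+d)}}|I|^{O(1)}$ achieves a constant approximation ratio, or even ratio $2^{n^c}$ for a fixed $c$. For each fixed $q$, we also rule out time $2^{o(k^q)}|I|^{O(1)}$ in dimension $4q+6$, and time $2^{o(d^q)}|I|^{O(1)}$ for $8q+6$ centers. The hard instances are hyperplanes whose rational coefficients have $\mathrm{poly}(n)$ bits. The same bounds hold for projective clustering and for mixed linear regression. The main tool is a *selector*, which reuses the coordinates of the centers at finer and finer scales, so that $O(q)$ centers make a verifiable choice among $2^{2^q}$ alternatives.

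## 1 Introduction

Clustering summarizes a data set by a few representatives, and $k$-means is its most common formulation. For point data the problem is well understood. Local search gives a constant approximation in polynomial time [17], and a $(1+\varepsilon)$-approximation can be computed in time $2^{(k/\varepsilon)^{O(1)}}nd$ [15].

An observation often determines only a flat containing the true point. A camera reports a line of sight, and a record with $r$ missing entries is an axis-parallel $r$-flat. Gao, Langberg and Schulman [11] initiated the geometric study of such data. For lines, Perets [22] gave a planar approximation scheme for the sum of distances, and Marom and Feldman [20] constructed coresets of size $dk^{O(k)}\log(n)/\varepsilon^2$. For axis-parallel $r$-flats, Lee and Schulman [18] approximated the $k$-center objective in time $2^{O(rk\log k(1+1/\varepsilon^2))}nd$, and Eiben *et al.* [9] approximated $k$-means in time $2^{\mathrm{poly}(r,k,1/\varepsilon)}n^2d$.

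Recently, Liang *et al.* [19] proposed a single-swap local search for $k$-means of lines. They named flats among the motivating data types, and raised the dependence on the dimension as a question for future work. Their polynomial-time $(500+\varepsilon)$-guarantee cannot hold on all inputs unless $\mathrm{NP}=\mathrm{RP}$, because deciding whether the optimal cost is zero is NP-hard in the plane [21]. So the issue is how much time a constant ratio really requires.

The dual problem, projective clustering, fits $k$ flats to $n$ points. Its approximation scheme for general inputs [6] has $k$ in the exponent of $n$. Faster algorithms discard outliers or assume regular data [7], or assume bounded integer coordinates [8, 23, 24]. For unrestricted inputs, small coresets do not exist [12]. Exact optimization is hard already for fitting lines in the plane [2].

In this paper, we ask whether arbitrary flats can be clustered approximately in time $2^{\mathrm{poly}(k,d)}|I|^{O(1)}$. We show that they cannot. A proof has to overcome two obstacles.

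- The inapproximability results in [18, 21] distinguish zero cost from positive cost. Branching decides this in time $k^{O(dk)}|I|^{O(1)}$ [16, 1]. A stronger lower bound must therefore use small nonzero distances in an essential way.
- An input flat demands that some center be *near* it. To encode a constraint, we also need to demand that a center be *away* from a location. Moreover, a few centers must support such tests for a doubly exponential number of locations.

**Our Contributions.** We read each coordinate of a center as a string of digits. Being near a hyperplane then means having a given prefix. Prefix conditions can be nested, so a coordinate that has already been used can be used again at a finer scale.

- We introduce *prefix formulas* and construct a *selector*. It has $O(qb)$ variables and clauses of width $2q+2$, and it forces the choice of a string of $b^q$ bits. For every string $H$, two prefix conditions express that $H$ was not chosen.
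- We embed prefix formulas into instances of $k$-means of hyperplanes, with any desired gap between the satisfiable and unsatisfiable cases.
- We deduce a doubly exponential lower bound. We know of no earlier bound for these problems that excludes time $2^{\mathrm{poly}(k,d)}|I|^{O(1)}$ for constant-factor approximation.

Our results are as follows. The Clique Hypothesis, stated in Section 2, is a consequence of ETH.

**Theorem 1.** *Assume the Clique Hypothesis, and fix integers $c,q\ge1$. No algorithm approximates $k$-means of $n$ rational hyperplanes in $\mathbb{R}^d$ within a factor $2^{n^c}$*

*(a) in time $2^{2^{o(k+d)}}|I|^{O(1)}$; or*

*(b) in time $2^{o(k^q)}|I|^{O(1)}$ on instances with $d=4q+6$; or*

*(c) in time $2^{o(d^q)}|I|^{O(1)}$ on instances with $k=8q+6$.*

**Theorem 2.** *Assume ETH, and fix an integer $c\ge1$. There are $\gamma>0$ and $w_0$ with the following property. For all positive integers $a,a'$ with $aa'\ge w_0$, no algorithm approximates $k$-means of $n$ rational hyperplanes within a factor $2^{n^c}$ in time $O(|I|^{\gamma aa'})$ on instances with $k\le 9a\log\log n$ and $d\le5a'\log\log n$.*

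**Theorem 3.** *Under the same assumptions, Theorems 1 and 2 also hold for projective clustering with $k$ hyperplanes and for mixed linear regression. In all three problems, the sum of squared errors may be replaced by the sum of errors or by the maximum error.*

For comparison, exhaustive search solves $k$-means of hyperplanes exactly in time $|I|^{O(dk)}$, in the manner of [14]. Indeed, the nearest-center partition is constant on each face of an arrangement of $O(nk^2)$ hyperplanes in $\mathbb{R}^{dk}$. In the range of Theorem 2, accepting an exponential approximation ratio thus improves the exponent by a factor of at most $O((\log\log n)^2)$.

Some ingredients have earlier sources. Har-Peled's example [12] isolates one item by two scales that run in opposite directions, and our unary encoding uses the same idea. Our schedule for reusing variables is the digit decomposition behind the logarithmic method [3] and Fenwick trees [10]. Obtaining a doubly exponential bound by compressing the parameter has a precedent in Edge Clique Cover [5].

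## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, and logarithms are binary. Inputs are rational, $|I|$ is the binary length of an instance $I$, and time is measured in bit operations. Input objects may be repeated.

**Definition 1** (the $k$-MF problem). *An instance of $k$-means of flats consists of a list $L$ of $n$ flats in $\mathbb{R}^d$ and an integer $k\le n$. The task is to minimize $\Delta(L,C)=\sum_{f\in L}\mathrm{dist}(f,C)^2$ over sets $C\subset\mathbb{R}^d$ of at most $k$ centers.*

We call $\mathrm{dist}(f,C)$ the *error* of $f$. In *projective clustering*, the input is $n$ points in $\mathbb{R}^d$ and a solution is $k$ hyperplanes. The error of a point is its distance to the nearest hyperplane. Our results hold whether or not the hyperplanes must contain the origin. In *mixed linear regression*, the input is $n$ samples $(x,y)\in\mathbb{R}^{d-1}\times\mathbb{R}$ and a solution is $k$ vectors $\omega_i$. The error of a sample is $\min_i|\langle\omega_i,x\rangle-y|$.

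We only require an $\alpha$-approximation algorithm to output a number between $\mathrm{OPT}$ and $\alpha\cdot\mathrm{OPT}$. An algorithm that outputs a rational solution gives such a number with polynomial overhead.

The $w$-Clique problem asks whether a graph on $M$ vertices has a clique of size $w$. The **Clique Hypothesis** states that there is no constant $e$ such that, for every fixed $w$, this problem is solvable in time $O(M^e)$. This is the nonuniform form of $\mathrm{FPT}\ne\mathrm{W}[1]$.

ETH implies more [13, 4]:

> $(\ast)$ There is $\beta>0$ such that, for every sufficiently large fixed $w$, the $w$-Clique problem cannot be solved in time $O(M^{\beta w})$.

To see this, recall that under ETH there is $\beta_0>0$ such that 3-SAT with $m$ clauses has no $O(2^{\beta_0m})$-time algorithm [13]. Split the clauses into $w$ groups, create a vertex for each satisfying assignment of each group, and join consistent assignments from different groups. The graph has at most $w7^{\lceil m/w\rceil}$ vertices, and it has a $w$-clique exactly when the formula is satisfiable.

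Our reductions are deterministic. They therefore also exclude randomized algorithms under the randomized versions of these hypotheses.

For binary strings, $\pi\preceq x$ means that $\pi$ is a prefix of $x$. We write $h|_t$ for the prefix of $h$ of length $t$, and $\mathrm{num}(h)$ for the integer that $h$ represents. For a nonempty string $\pi$, let $\mathrm{flip}(\pi)$ be $\pi$ with its last bit changed. No string has both $\pi$ and $\mathrm{flip}(\pi)$ as prefixes.

**Definition 2** (prefix formula). *The variables of a prefix formula range over finite binary strings. An atom $[\pi\preceq x]$ asserts that the fixed string $\pi$ is a prefix of the variable $x$. A clause is a nonempty disjunction of atoms, and a formula is a conjunction of clauses.*

*A formula has type $(k,J,W)$ if it comes with a coloring of its variables by $k$ colors such that each color has at most $J$ variables, and each clause has at most $W$ atoms, whose variables have pairwise different colors.*

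## 3 Reduction from Clique with Reusable Coordinates

Algorithm 1 gives the reduction. Steps 1–3 turn a graph into a prefix formula with very few variables. Steps 4–5 turn the formula into hyperplanes. Each color becomes a center, and the variables of that color become its free coordinates.

---

**Algorithm 1:** CLIQUE-TO-$k$-MF

**Input:** A graph $G$ on $M$ vertices, a clique size $w=aa'$, and integers $q\ge1$ and $b,s\ge2$ with $T:=b^q\ge\log M$

**Output:** An instance $(L,d,k)$ of the $k$-MF problem

1. Name the vertices of $G$ by distinct strings in $\{0,1\}^T$.
2. Create $2w$ copies of the selector (Definition 3).
3. Add clauses forcing the selected strings to form a clique (Lemma 6).
4. Convert the formula into a list of points $P\subset\mathbb{Q}^d$ (Lemma 8).
5. Return one hyperplane for each point of $P$ (Lemma 9).

---

### 3.1 Construct a Selector

Suppose that two variables store a number $z\in\{0,\dots,N\}$ in unary, as $u=1^z0$ and $v=1^{N-z}0$. For $z'\in\{0,\dots,N\}$, the clause
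$$[1^{z'+1}\preceq u]\ \vee\ [1^{N-z'+1}\preceq v]$$
says that $z\neq z'$. The difficulty is to force $u$ and $v$ to store a number at all, since long strings of ones satisfy all these clauses.

We force the choice one bit at a time. If we can already say "the first $t-1$ bits are not $h$", then we can say "if they are $h$, store one of the two extensions of $h$". A fresh pair of variables for each step would be too expensive. We therefore append to old pairs, following a schedule given by the digits of $t$.

Fix $q\ge1$ and $b\ge2$, and let $T=b^q$. For $t\in[T]$, let $\ell\in\{0,\dots,q\}$ be the position of the lowest nonzero digit of $t$ in base $b$, and let $\delta$ be that digit. Define the *register* and the *parent* of $t$ by
$$\rho(t)=(\ell,\delta),\qquad \mathrm{par}(t)=t-\delta b^{\ell}.$$
Let $t^\circ$ be the largest $t'\in[t-1]$ with $\rho(t')=\rho(t)$, or $0$ if there is none.

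If $\mathrm{par}(t)<t'<t$, then either $t'$ has a nonzero digit below position $\ell$, or its digit at position $\ell$ is less than $\delta$. In both cases $\rho(t')\ne\rho(t)$. Hence
$$t^\circ\le\mathrm{par}(t).\tag{1}$$

**Definition 3** (selector). *The selector has one variable $y$, and two variables $u_\rho,v_\rho$ for each register $\rho$. For the empty string, let $U$ and $V$ be empty, and let $N$ be the empty disjunction, which is false. For $h\in\{0,1\}^t$ with $t\in[T]$, define the strings*
$$U(h)=U(h|_{t^\circ})\,1^{\mathrm{num}(h)}\,0,\qquad V(h)=V(h|_{t^\circ})\,1^{2^t-\mathrm{num}(h)}\,0,$$
*and the disjunction*
$$N(h)=N(h|_{\mathrm{par}(t)})\ \vee\ [\mathrm{flip}(U(h))\preceq u_{\rho(t)}]\ \vee\ [\mathrm{flip}(V(h))\preceq v_{\rho(t)}].$$
*For every such $h$, the selector contains the two clauses*
$$
\begin{aligned}
&N(h|_{t-1})\ \vee\ [\mathrm{flip}(h)\preceq y]\ \vee\ [U(h)\preceq u_{\rho(t)}],\\
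&N(h|_{t-1})\ \vee\ [\mathrm{flip}(h)\preceq y]\ \vee\ [V(h)\preceq v_{\rho(t)}].
\end{aligned}\tag{2}
$$

The selector has fewer than $2^{T+2}$ clauses, and its strings have length at most $\sum_{t\le T}(2^t+1)\le2^{T+2}$. Since $\mathrm{par}(T)=0$, the disjunction $N(H)$ has exactly two atoms when $|H|=T$. The next lemma shows that it behaves as the statement "$H$ was not chosen".

**Lemma 4.** *The selector has the following properties (see Appendix A.1 for proof).*

*(i) Every satisfying assignment makes $N(H)$ false for at least one $H\in\{0,1\}^T$.*

*(ii) For each $H\in\{0,1\}^T$, some satisfying assignment makes $N(H')$ true for all $H'\in\{0,1\}^T\setminus\{H\}$.*

**Lemma 5.** *For every $s\ge2$, the selector can be colored to have type $(2qs+3,\ \lceil(b-1)/s\rceil,\ 2q+2)$ (see Appendix A.2 for proof).*

We now let selectors choose the vertices of a clique. Each vertex is chosen twice, once on a left side and once on a right side, and only opposite sides are compared. This allows selectors on the same side to share colors.

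**Lemma 6.** *Let $G$ have at most $2^T$ vertices, let $w=aa'$, and let $s\ge2$. In time polynomial in $w2^T$, one can construct a prefix formula of type*
$$\bigl(2a(2qs+3),\ a'\lceil(b-1)/s\rceil,\ 2q+2\bigr)$$
*that is satisfiable if and only if $G$ has a $w$-clique. It has between $2^T$ and $w2^{T+3}+w^24^T$ clauses, and its strings have length at most $2^{T+2}$ (see Appendix A.3 for proof).*

### 3.2 Embed a Prefix Formula in $\mathbb{R}^d$

Let $\Phi$ be a formula of type $(k,J,W)$ with $m$ clauses. After adding unused variables, we may call its variables $x_{ij}$, where $i\in[k]$ is the color and $j\in[J]$. Let $F\ge1$ be an integer, which will be the gap. Put
$$d=(W+1)(J+1),\qquad \kappa=(d+1)(kd+2)^d,\qquad E=\kappa^2F,\qquad B=16\kappa E.$$

We first need a way to impose several conditions on the *same* center.

**Definition 4** (packet). *The packet of a list $g_1,\dots,g_r\in\mathbb{R}^d$, where $r\le d$, consists of the $kd+1$ points $\sum_{l=1}^r\lambda^lg_l$ with $\lambda\in[kd+1]$.*

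**Lemma 7.** *Packets have the following properties (see Appendix A.4 for proof).*

*(i) If $|\langle z,g_l\rangle|\le1$ for all $l$, then $|\langle z,p\rangle|\le\kappa$ for all $p$ in the packet.*

*(ii) Let $(z_1,\theta_1),\dots,(z_k,\theta_k)\in\mathbb{R}^d\times\mathbb{R}$. If $\min_i|\langle z_i,p\rangle-\theta_i|\le\kappa F$ for all $p$ in the packet, then some $z_i$ satisfies $|\langle z_i,g_l\rangle|\le E$ for all $l$.*

We identify $\mathbb{R}^d$ with the space of tuples $p=(p_0,\dots,p_J)$ of polynomials in $X$ of degree at most $W$. Let $e_j$ be the tuple with $1$ in slot $j$ and $0$ elsewhere. The monomials $X^le_j$ form the standard orthonormal basis.

For each $i\in[k]$, the vectors $(X-i)^le_j$ form another basis. Let $\|p\|_i$ be the sum of the absolute values of the coordinates of $p$ in that basis.

We encode a string $\pi$ by the number $\mathrm{val}(\pi)=\sum_t\pi_tB^{-t}$. An assignment is meant to correspond to the vectors $z_1,\dots,z_k$ defined by
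$$\langle z_i,p\rangle=p_0(i)+\sum_{j=1}^J\mathrm{val}(x_{ij})\,p_j(i).\tag{3}$$

Consider a clause with color set $S$ and atoms $[\pi_i\preceq x_{ij_i}]$ for $i\in S$. Its *test vector* $g$ is the tuple of polynomials of degree less than $|S|$ such that, for every $i\in S$,
$$g_{j_i}(i)=\tfrac12B^{|\pi_i|+1},\qquad g_0(i)=-\tfrac12B^{|\pi_i|+1}\mathrm{val}(\pi_i),\qquad g_j(i)=0\ \text{ for all other }j.$$
It exists by interpolation. Let $\Gamma$ be the least integer that is at least $B^2$ and at least $\|g\|_i$ for all test vectors $g$ and all $i\in[k]$.

**Definition 5** (the list $P$). *The list $P$ consists of the packets of the following $k+m$ lists.*

- *For each $i\in[k]$, the **anchor list** of $i$ contains the vectors $\frac B2e_j$ for $j\in[J]$, and the vectors $\Gamma(X-i)^le_j$ for $l\in[W]$ and $0\le j\le J$. These are $d-1$ vectors.*
- *For each clause, with color set $S$, the **clause list** contains its test vector $g$ and the vector $g'=\Gamma\prod_{i\in S}(X-i)\,e_0$.*

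The anchor lists force every good solution to have approximately the form (3), up to scaling. The vector $g'$ prevents colors outside $S$ from satisfying the clause, and $g$ tests the prefix.

**Lemma 8.** *The list $P$ has $n=(k+m)(kd+1)$ points and the following properties (see Appendix A.5 for proof).*

*(i) If $\Phi$ is satisfiable, there are $z_1,\dots,z_k$ with $\langle z_i,e_0\rangle=1$ such that $\min_i|\langle z_i,p\rangle|\le\kappa$ for all $p\in P$.*

*(ii) If $\Phi$ is unsatisfiable, then for any $k$ pairs $(z_i,\theta_i)$ with $\|z_i\|\ge1$, some $p\in P$ has $\min_i|\langle z_i,p\rangle-\theta_i|>\kappa F$.*

Here and below, $\|\cdot\|$ without a subscript is the Euclidean norm. The list $P$ yields hard instances of all three problems.

**Lemma 9.** *Consider $k$-means of hyperplanes, projective clustering, or mixed linear regression. In time polynomial in $k$, $d$, $\log F$ and the length of $\Phi$, one can construct an instance with parameters $n,d,k$ and a rational $\sigma>0$ such that the following hold (see Appendix A.6 for proof).*

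*(i) If $\Phi$ is satisfiable, some solution has all errors at most $\sigma$.*

*(ii) Otherwise, every solution has an error greater than $\sigma F/2$.*

### 3.3 The Lower Bounds

We now prove Theorems 1–3. Apply Lemma 6 and then Lemma 9. The resulting instance has
$$k=2a(2qs+3),\qquad d=(2q+3)\bigl(a'\lceil(b-1)/s\rceil+1\bigr).\tag{4}$$
The number $n$ does not depend on $F$, so we may choose $F=4n2^{n^c}$.

If $G$ has a $w$-clique, the optimal sum of squared errors is at most $n\sigma^2$. Otherwise it exceeds $\sigma^2F^2/4\ge2^{n^c}n\sigma^2$. For the sum of errors and the maximum error, the corresponding bounds are $n\sigma$ and $\sigma F/2\ge 2^{n^c}n\sigma$. For each problem and each objective, a $2^{n^c}$-approximation therefore decides $w$-Clique.

**Running Time Analysis.** Fix $w$ and let $M$ be sufficiently large in terms of all fixed quantities. Each choice of parameters below satisfies
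$$\log M\le T\le2\log M\qquad\text{and}\qquad k,d=O(\log M).$$
By Lemma 6, the formula has between $M$ and $O(M^4)$ clauses, and its strings have length at most $4M^2$. Thus $M\le n\le M^5$ and $\log F\le M^{6c}$. The construction time and $|I|$ are then at most $M^{A}$, where $A$ depends only on $c$. In particular, $A$ does not depend on $w$.

*Theorem 1(a).* Take $b=s=2$, $a=w$, $a'=1$ and $q=\lceil\log\log M\rceil$. By (4), $k+d=O(q)$. Hence
$$2^{2^{o(k+d)}}=2^{2^{o(q)}}\le 2^{o(T)}=M^{o(1)}.$$

*Theorem 1(b).* Here $q$ is fixed. Take $b=s=\lceil(\log M)^{1/q}\rceil$, $a=w$ and $a'=1$. By (4), $d=4q+6$ and $k=O(b)$. Hence $2^{o(k^q)}=2^{o(T)}=M^{o(1)}$.

*Theorem 1(c).* Take the same $b$, with $s=2$, $a=1$ and $a'=w$. By (4), $k=8q+6$ and $d=O(b)$. Hence $2^{o(d^q)}=M^{o(1)}$.

In each case, let $|I|^e$ with $e\ge1$ be the polynomial factor in the supposed running time. Then $w$-Clique is solved in time $O(M^{Ae+1})$ for every fixed $w$. This contradicts the Clique Hypothesis.

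*Theorem 2.* Take $b=s=2$, $q=\lceil\log\log M\rceil$ and $w=aa'$. For large $M$, (4) gives
$$k=a(8q+6)\le9a\log\log n,\qquad d=(2q+3)(a'+1)\le5a'\log\log n.$$
The supposed algorithm solves $w$-Clique in time $O(M^A+M^{A\gamma w})$. For $\gamma=\beta/A$ and all sufficiently large $w$, this contradicts $(\ast)$.

These arguments apply to all three problems and all three objectives, so they also prove Theorem 3. $\square$

## 4 Conclusions

Under the Clique Hypothesis, approximating $k$-means of arbitrary flats in time $f(k,d)|I|^{O(1)}$ requires a doubly exponential $f$, even for exponential approximation ratios. The same holds for projective clustering and mixed linear regression. Axis-parallel flats and zero-cost instances need only $f=2^{\mathrm{poly}(k,d)}$, so the difficulty comes from arbitrary directions combined with noise.

The result has three limits. The hard instances use numbers with $\mathrm{poly}(n)$ bits, so they do not conflict with algorithms for small integer coordinates [8, 23, 24]. They give no new bound for lines, and they exclude time $k^{O(k)}|I|^{O(1)}$ only from flat dimension $13$ onward. Finally, we do not prove a matching upper bound on $f$. It would be interesting to know whether $2^{k^{O(d)}}$ suffices in each fixed dimension.

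## A Deferred Proofs

### A.1 Proof of Lemma 4

*Proof of (i).* Fix a satisfying assignment. We build $H$ bit by bit, keeping $N$ false on every prefix built so far. This holds for the empty string.

Suppose that $t-1$ bits have been chosen. At most one of their two extensions is a prefix of $y$. So there is an extension $h$ for which $[\mathrm{flip}(h)\preceq y]$ is false.

Since $N(h|_{t-1})$ is also false, the clauses (2) give $U(h)\preceq u_{\rho(t)}$ and $V(h)\preceq v_{\rho(t)}$. The last two atoms of $N(h)$ are therefore false. The remaining part $N(h|_{\mathrm{par}(t)})$ is false by induction. Thus $N(h)$ is false.

*Proof of (ii).* Set $y=H$. For each register $\rho$, take the last $t$ with $\rho(t)=\rho$, and set $u_\rho=U(H|_t)$ and $v_\rho=V(H|_t)$. Each use of a register extends its previous content, so
$$U(H|_t)\preceq u_{\rho(t)}\quad\text{and}\quad V(H|_t)\preceq v_{\rho(t)}\qquad\text{for all }t\in[T].\tag{5}$$

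We claim that $N(h)$ is true whenever $|h|\le T$ and $h$ is not a prefix of $H$. We use induction on $t=|h|$. If $h|_{\mathrm{par}(t)}$ is not a prefix of $H$, then $N(h|_{\mathrm{par}(t)})$ is true by induction, and so is $N(h)$.

Otherwise, (1) gives $h|_{t^\circ}=H|_{t^\circ}$. Since $h\neq H|_t$, there are two cases.

- If $\mathrm{num}(H|_t)>\mathrm{num}(h)$, then $\mathrm{flip}(U(h))=U(H|_{t^\circ})\,1^{\mathrm{num}(h)+1}$ is a prefix of $U(H|_t)$.
- If $\mathrm{num}(H|_t)<\mathrm{num}(h)$, then $\mathrm{flip}(V(h))=V(H|_{t^\circ})\,1^{2^t-\mathrm{num}(h)+1}$ is a prefix of $V(H|_t)$.

In both cases, (5) makes an atom of $N(h)$ true. This proves the claim.

It remains to check the clauses (2) for each $h\in\{0,1\}^t$. If $h|_{t-1}$ is not a prefix of $H$, the claim applies. If $h|_{t-1}$ is a prefix of $H$ but $h$ is not, then $\mathrm{flip}(h)\preceq y$. If $h$ is a prefix of $H$, the last atom of each clause is true by (5). $\square$

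### A.2 Proof of Lemma 5

*Proof.* Give $y$ its own color. Give $u_{(\ell,\delta)}$ the color $(u,\ell,\delta\bmod s)$, and give $v_{(\ell,\delta)}$ the color $(v,\ell,\delta\bmod s)$. The only register at position $q$ is $(q,1)$. Hence at most $2qs+3$ colors are used, and each has at most $\lceil(b-1)/s\rceil$ variables.

Consider a clause (2) with $\rho(t)=(\ell,\delta)$. Taking the parent removes the lowest nonzero digit. So the registers in $N(h|_{t-1})$ are exactly the pairs (position, digit) given by the nonzero digits of $t-1$. Since $t-1<b^q$, there are at most $q$ of them, at different positions. Each contributes one $u$-atom and one $v$-atom. The clause therefore has at most $2q+2$ atoms.

The digit of $t-1$ at position $\ell$ is $\delta-1$, and $\delta-1\not\equiv\delta\pmod s$. Hence the last atom of the clause also differs in color from all the others. $\square$

### A.3 Proof of Lemma 6

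*Proof.* Take $w$ left copies and $w$ right copies of the selector, on disjoint sets of variables. Write $N_i^L$ and $N_j^R$ for their disjunctions, where $i,j\in[w]$.

Call a pair $(H,H')$ of strings of length $T$ *allowed for $(i,j)$* in either of two cases: $i=j$ and $H=H'$ is a vertex, or $i\ne j$ and $H,H'$ are adjacent vertices. For each $(i,j)$ and each pair that is not allowed for it, add the clause
$$N_i^L(H)\vee N_j^R(H').\tag{6}$$

Suppose that $H_1,\dots,H_w$ is a clique. Assign the $i$th left and right copies by Lemma 4(ii) with the string $H_i$. Each pair $(H_i,H_j)$ is allowed for $(i,j)$. So every clause (6) has $H\ne H_i$ or $H'\ne H_j$, and is true.

Conversely, fix a satisfying assignment. Lemma 4(i) gives strings $H_i$ and $H_j'$ for which $N_i^L(H_i)$ and $N_j^R(H_j')$ are false. By (6), every pair $(H_i,H_j')$ is allowed for $(i,j)$. Hence $H_i=H_i'$ for all $i$, and these vertices form a $w$-clique.

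For the coloring, split the copies on each side into $a$ groups of size $a'$. Color each copy by Lemma 5, using one common set of colors within a group and disjoint sets for different groups. A clause (6) has $4\le2q+2$ atoms. Their colors differ, because left and right copies are in different groups. The stated type and size follow. $\square$

### A.4 Proof of Lemma 7

*Proof.* For (i), we have $|\langle z,p\rangle|\le\sum_{l\le r}\lambda^l\le d(kd+1)^d\le\kappa$.

For (ii), the pigeonhole principle gives an index $i$ that attains the minimum for $d+1$ values $\lambda_0,\dots,\lambda_d$. The polynomial
$$Q(\lambda)=-\theta_i+\sum_{l=1}^r\langle z_i,g_l\rangle\lambda^l$$
has degree at most $d$, and $|Q(\lambda_t)|\le\kappa F$ for all $t$. By Lagrange interpolation,
$$Q(\lambda)=\sum_{t=0}^dQ(\lambda_t)\prod_{t'\ne t}\frac{\lambda-\lambda_{t'}}{\lambda_t-\lambda_{t'}}.$$
The denominators are nonzero integers. So the absolute values of the coefficients of each product sum to at most $(kd+2)^d$. Every coefficient of $Q$ is therefore at most $(d+1)(kd+2)^d\kappa F=E$ in absolute value. $\square$

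### A.5 Proof of Lemma 8

*Proof of (i).* Take a satisfying assignment and define $z_i$ by (3). Then $\langle z_i,e_0\rangle=1$. By Lemma 7(i), it suffices to find for each list one $z_i$ whose inner products with the vectors of that list lie in $[-1,1]$.

For the anchor list of $i$, use $z_i$. It is orthogonal to $(X-i)^le_j$ for $l\ge1$. Also,
$$0\le\tfrac B2\langle z_i,e_j\rangle=\tfrac B2\mathrm{val}(x_{ij})\le\frac{B}{2(B-1)}\le1\qquad(j\in[J]).$$

For a clause list, choose a true atom $[\pi\preceq x_{ij}]$. Then $\langle z_i,g'\rangle=0$, and
$$|\langle z_i,g\rangle|=\tfrac12B^{|\pi|+1}\,|\mathrm{val}(x_{ij})-\mathrm{val}(\pi)|\le\tfrac12B^{|\pi|+1}\cdot\frac{B^{-|\pi|}}{B-1}\le1.$$

*Proof of (ii).* Suppose that $\|z_i\|\ge1$ for all $i$, and that $\min_i|\langle z_i,p\rangle-\theta_i|\le\kappa F$ for all $p\in P$. We show that $\Phi$ is satisfiable.

Say that $z$ *serves* a list if its inner product with every vector of the list is at most $E$ in absolute value. By Lemma 7(ii), every list is served by one of the $k$ vectors.

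**Step 1: each vector serves exactly one anchor list.** Let $z$ be one of the $k$ vectors, and suppose that it serves the anchor list of $i$. Then
$$|\langle z,e_j\rangle|\le\frac{2E}B=\frac1{8\kappa}\quad(j\ge1),\qquad|\langle z,(X-i)^le_j\rangle|\le\frac E\Gamma\le\frac1{16\kappa}\quad(l\ge1,\ j\ge0).\tag{7}$$

Since $\|z\|\ge1$, some monomial has $|\langle z,X^le_j\rangle|\ge1/d$. Moreover, $\|X^le_j\|_i=(1+i)^l\le(k+1)^W$. So some vector of the basis $\{(X-i)^le_j\}$ has inner product with $z$ at least $1/(d(k+1)^W)\ge1/\kappa$ in absolute value. By (7), that vector is $e_0$:
$$|\langle z,e_0\rangle|\ge1/\kappa.\tag{8}$$

If $z$ also served the anchor list of some $i'\ne i$, then (7) would give
$$|i'-i|\,|\langle z,e_0\rangle|=|\langle z,(X-i)e_0\rangle-\langle z,(X-i')e_0\rangle|\le\frac1{8\kappa},$$
contradicting (8). There are $k$ anchor lists and $k$ vectors. So we can renumber the vectors such that $z_i$ serves the anchor list of $i$.

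Put $\xi_{ij}=\langle z_i,e_j\rangle/\langle z_i,e_0\rangle$. Expanding any $p\in\mathbb{R}^d$ in powers of $X-i$ and using (7) gives
$$\Bigl|\langle z_i,p\rangle-\langle z_i,e_0\rangle\Bigl(p_0(i)+\sum_{j=1}^J\xi_{ij}p_j(i)\Bigr)\Bigr|\le\frac E\Gamma\|p\|_i.\tag{9}$$

**Step 2: each clause has an approximately true atom.** Consider a clause with color set $S$, and let $z_i$ serve its list. We have
$$\|g'\|_i\le\Gamma\prod_{i'\in S}(1+|i-i'|)\le\Gamma k^W\le\Gamma\kappa.$$
If $i\notin S$, then $|g'_0(i)|\ge\Gamma$. In that case (8), (9) and $\Gamma\ge B^2$ give
$$|\langle z_i,g'\rangle|\ge\Gamma/\kappa-E\kappa\ge256\kappa E^2-E\kappa>E,$$
which is impossible. Thus $i\in S$.

Let $[\pi\preceq x_{ij}]$ be the atom of color $i$. Apply (9) to the test vector $g$. Since $\|g\|_i\le\Gamma$ and $|\langle z_i,g\rangle|\le E$, we get
$$|\langle z_i,e_0\rangle|\cdot\tfrac12B^{|\pi|+1}\,|\xi_{ij}-\mathrm{val}(\pi)|\le2E.$$
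By (8) and $B=16\kappa E$, it follows that
$$|\xi_{ij}-\mathrm{val}(\pi)|\le\tfrac14B^{-|\pi|}.\tag{10}$$

**Step 3: these atoms are consistent.** Suppose that $\pi$ and $\pi'$ both satisfy (10) for the same variable, and that neither is a prefix of the other. Let $t\le\min(|\pi|,|\pi'|)$ be the first position where they differ. Then
$$|\mathrm{val}(\pi)-\mathrm{val}(\pi')|\ge B^{-t}-\frac{B^{-t}}{B-1}>\tfrac12B^{-t}.$$
But (10) bounds the same difference by $\frac12B^{-t}$, a contradiction.

For each variable, the strings obtained in Step 2 are therefore prefixes of the longest one. Assign that longest string to the variable, or the empty string if there is none. Every clause now has a true atom. $\square$

### A.6 Proof of Lemma 9

*Proof.* The list $P$ is computable in the stated time. Indeed, $\log B$ is polynomial in $k$, $d$ and $\log F$. The construction raises $B$ to powers bounded by the string lengths plus one, interpolates at no more than $W$ integers from $[k]$, and forms packets.

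Write each $p\in P$ as $(p^*,p')\in\mathbb{Q}\times\mathbb{Q}^{d-1}$, where $p^*$ is its coordinate along $e_0$.

*Projective clustering.* Use the points $P$ and $\sigma=\kappa$. The vectors in Lemma 8(i) have norm at least $1$. So every point is within distance $\kappa$ of one of the hyperplanes $z_i^\perp$. Conversely, every affine hyperplane has the form $\{p:\langle z,p\rangle=\theta\}$ with $\|z\|=1$, and Lemma 8(ii) applies.

*Mixed linear regression.* Use the samples $(p',-p^*)$ and $\sigma=\kappa$. The residual of $\omega$ on such a sample is $|\langle(1,\omega),p\rangle|$, and $\|(1,\omega)\|\ge1$. Both claims follow from Lemma 8.

*The $k$-MF problem.* Let $\varepsilon$ be the reciprocal of one plus the largest $\ell_1$-norm of a point of $P$. Then $\varepsilon\|p'\|\le1$ for all $p\in P$. Let $\sigma=\varepsilon\kappa$, and let $L$ consist of the hyperplanes
$$f_p=\{(\theta,\omega)\in\mathbb{R}\times\mathbb{R}^{d-1}:\ \theta=\varepsilon(p^*+\langle\omega,p'\rangle)\},\qquad p\in P.$$
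For any center $(\theta,\omega)$,
$$\mathrm{dist}\bigl(f_p,(\theta,\omega)\bigr)=\frac{\varepsilon\,|\langle(1,\omega),p\rangle-\theta/\varepsilon|}{\sqrt{1+\varepsilon^2\|p'\|^2}},$$
and the denominator lies in $[1,\sqrt2]$.

If $\Phi$ is satisfiable, write the vectors of Lemma 8(i) as $z_i=(1,\omega_i)$. The centers $(0,\omega_i)$ then give errors at most $\sigma$.

If $\Phi$ is unsatisfiable, take any $k$ centers $(\theta_i,\omega_i)$, and apply Lemma 8(ii) to the pairs $((1,\omega_i),\theta_i/\varepsilon)$. Some hyperplane has error greater than $\varepsilon\kappa F/\sqrt2\ge\sigma F/2$. $\square$
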